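\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\dd}{\,\mathrm d}

\title{A Second Law for Spatial Attention:\\ Controllable Linear Stochastic Systems\\ with a Noise-Free Actuated Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial attention of a feedback law is the time integral of its expected squared gradient. We study its infimum over nonlinear laws that steer a controllable linear system, with nonzero additive noise, between two densities with finite fourth moments. The target is to be met with arbitrarily small error in total variation. If some state coordinate is driven directly by the input but not by the noise, we determine the infimum. It is the value of a one-dimensional convex problem, it does not depend on the noise intensity, and it vanishes precisely under a majorization condition. In this case Gaussian targets can be met exactly at the same infimal cost, and between Gaussians that cost is proportional to the square of the entropy that must be removed. Reaching covariance $\varepsilon^2I$ from a fixed Gaussian then costs of order $\log^2(1/\varepsilon)$, while linear feedback costs at least of order $\varepsilon^{-2}$. If no such coordinate exists, the formula fails, and attention grows at least linearly with the Fisher information of the target.
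\end{abstract}

\section{INTRODUCTION}

Brockett proposed that the difficulty of implementing a feedback law be measured by how much the law varies with state and time, and called this quantity attention \cite{Bro97,Bro12}. The purpose of such a measure is to say how much attention a given task requires, whichever law is used to perform it.

Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{SEAG} recently averaged Brockett's functional over the distribution of the state. The spatial part of their functional is
\begin{equation}\label{eq:J}
J(U)=\int_0^T\E\|\nabla U(t,X_t)\|_F^2\dd t .
\end{equation}
For fully actuated dynamics, Gaussian endpoints and linear laws, they proved that minimizers exist and are smooth, also when a temporal term is added. A variant that penalizes shear is studied in \cite{shear}. These works leave aside the least value of \eqref{eq:J} over all feedback laws, and the question of which feature of the task determines it.

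We take up that question for the system
\begin{equation}\label{eq:sys}
\mathrm dX_t=\big(AX_t+GU(t,X_t)\big)\dd t+B\dd W_t,
\end{equation}
with $(A,G)$ controllable and $B\ne0$. The setting of \cite{SEAG} is $A=0$, $G=I$. The answer turns on the condition
\begin{equation}\label{eq:N}
\ran G\not\subset\ran B ,
\end{equation}
which says that some linear coordinate of the state receives the input directly, but not the noise. In the setting of \cite{SEAG} it means that $BB^\top$ is singular. Our results, for endpoint densities with finite fourth moments, are the following.

\begin{itemize}
\item[-] \emph{The value.} Under \eqref{eq:N}, the least attention needed to approach the target in total variation is given by a convex problem for one function on $(0,1)$. The system enters only through $\tr A$ and $\|G\|_F$.
\item[-] \emph{A second law.} Under \eqref{eq:N} and for $\tr A=0$, this value is zero if and only if the initial density majorizes the target. Attention is needed only to concentrate probability.
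\item[-] \emph{Gaussian endpoints.} Under \eqref{eq:N}, the infimum for exact steering is
\[
\frac{1}{T\|G\|_F^2}\Big(T\tr A+\frac12\log\frac{\det\Sigma_0}{\det\Sigma_1}\Big)_+^2 .
\]
Linear laws can be worse by an arbitrarily large amount.
\item[-] \emph{Sharpness.} If \eqref{eq:N} fails, attention controls the Fisher information of the target. Thus \eqref{eq:N} is necessary and sufficient for the formula to hold for all endpoints.
\end{itemize}

This differs from minimum-energy steering, where linear laws are optimal between Gaussians \cite{CGP} and, for matched channels, the zero-noise limit is the deterministic problem \cite{CGP17}. That staircase-like laws can beat linear ones in a linear Gaussian problem goes back to Witsenhausen \cite{Wit}, in a different setting.

Several ingredients have precedents. The lower bound is a volume count, akin to data-rate theorems \cite{NE} and integral fluctuation relations \cite{Sei}. We use approximation by permutations of cubes \cite{Lax,BG}, the link between rearrangements and majorization \cite{Ryff}, and saturation arguments from geometric control \cite{Jur}. Cheap motions supported on thin layers occur in vanishing-distance theorems \cite{MM}. Our protection against noise resembles squeezing and dynamical decoupling in quantum physics \cite{Caves,VKL}. The converse uses the shift method for integration by parts \cite{Driver,Wang}. The main new step is that, under \eqref{eq:N}, volume-preserving rearrangements can be performed with vanishing attention in vanishing time, despite underactuation and noise of fixed intensity.

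\subsubsection*{Organization of this article}
Sections \ref{sec:not} and \ref{sec:prob} fix notation and state the problem. Section \ref{sec:main} states the results and proves the converse. The main theorem is proved in Sections \ref{sec:low}--\ref{sec:up}. Examples and remarks follow in Sections \ref{sec:ex} and \ref{sec:end}.

\section{Notation and preliminaries}\label{sec:not}

We write $|E|$ for Lebesgue measure, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\mathcal W_4$ for the Wasserstein distance of order four. We set $\kappa:=\|G\|_F^2$.

If $X$ has density $\rho$, let $s_\rho:(0,1)\to\R$ be the quantile function of $-\log\rho(X)$. The least volume that carries probability $p$ is
\[
v_\rho(p):=\inf\Big\{|E|:\int_E\rho\ge p\Big\}=\int_0^pe^{s_\rho},\quad 0<p<1 .
\]
We say that $\rho$ \emph{majorizes} $\rho'$ if $v_\rho\le v_{\rho'}$. Since the law of $X$ has no atoms, there is a \emph{rank function} $r_\rho:\R^n\to(0,1)$ such that $r_\rho(X)$ is uniform and $-\log\rho(X)=s_\rho(r_\rho(X))$.

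We use two standard facts. First, the $L^2$ distance between two quantile functions is at most that between the random variables. Second, if integrable random variables $\alpha,\beta$ have quantile functions with $\int_0^pq_\alpha\le\int_0^pq_\beta$ for all $p$, they can be coupled so that $\E[\alpha\mid\beta]\le\beta$. This is Strassen's theorem for the increasing concave order \cite{Str}, \cite[Sec.~4.A]{SS}.

We also need a form of Heymann's lemma. The argument is that of \cite{Hau}.

\begin{lemma}\label{lem:hey}
If $(A,G)$ is controllable and $b\in\R^n\setminus\{0\}$, then $(A+GK,b)$ is controllable for some $K$.
\end{lemma}

\begin{proof}
Let $x_1=b$, and choose $x_{j+1}=Ax_j+Gu_j$ independent of its predecessors for as long as possible. If the process stops at $x_k$, the span $S$ of these vectors contains $Ax_k+\ran G$. Hence $\ran G\subset S$ and $AS\subset S$, so $k=n$. Take $Kx_j=u_j$ for $j<n$.
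\end{proof}

\section{Problem formulation}\label{sec:prob}

Throughout, $(A,G)$ is controllable, $T>0$, and $\rho_0,\rho_1$ are probability densities on $\R^n$ with finite fourth moments. The state $X_0\sim\rho_0$ is independent of $W$. We abbreviate $s_{\rho_i},v_{\rho_i},r_{\rho_i}$ to $s_i,v_i,r_i$.

A feedback $U$ is \emph{admissible} if $U$ and $\nabla U$ are continuous in $(t,x)$, apart from jumps at finitely many times, and the solution of \eqref{eq:sys} does not explode on $[0,T]$. It is \emph{regular} if, in addition, $\nabla U$ is bounded.

\begin{problem}
Determine
\[
J^\star:=\lim_{\delta\downarrow0}\ \inf\big\{J(U):\|\mathrm{Law}(X_T)-\rho_1\|_{\rm TV}\le\delta\big\},
\]
where $U$ ranges over admissible feedback laws.
\end{problem}

The answer involves the convex problem
\begin{equation}\label{eq:Phi}
\Phi:=\min_{g\in L^2(0,1)}\int_0^1g^2
\end{equation}
subject to
\begin{equation}\label{eq:con}
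\int_0^pe^{s_0+T\tr A-g}\le v_1(p),\qquad 0<p<1 .
\end{equation}
Here $g$ is the logarithmic compression applied to each layer of the initial density. The left side of \eqref{eq:con} is convex in $g$ and, by Fatou's lemma, lower semicontinuous. So the minimum exists unless the constraints are infeasible, in which case $\Phi:=\infty$. Adding a constant $c$ to $s_1$ or to $T\tr A$ changes $\sqrt\Phi$ by at most $|c|$.

\section{Main results}\label{sec:main}

\subsection{The value of the problem}

\begin{thm}\label{thm:main}
For every $B$ one has $J^\star\ge\Phi/(\kappa T)$. If $B\neq0$ and \eqref{eq:N} holds, then
\begin{equation}\label{eq:value}
J^\star=\frac{\Phi}{\kappa T}.
\end{equation}
If moreover $\rho_1$ is Gaussian, then \eqref{eq:value} is also the infimum of $J$ over admissible laws with $X_T\sim\rho_1$ exactly.
\end{thm}

The proof occupies Sections \ref{sec:low}--\ref{sec:up}.

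\begin{cor}\label{cor}
Let $B\ne0$ and assume \eqref{eq:N}.
\begin{enumerate}
\item[(i)] $J^\star=0$ if and only if $e^{T\tr A}v_0\le v_1$.
\item[(ii)] If $\rho_0,\rho_1$ are Gaussian with covariances $\Sigma_0,\Sigma_1$, the infimum for exact steering is $(\Delta_+)^2/(\kappa T)$, where
\[
\Delta:=T\tr A+\tfrac12\log(\det\Sigma_0/\det\Sigma_1).
\]
\end{enumerate}
\end{cor}

\begin{proof}
The condition in (i) says that $g=0$ is feasible. In (ii), $s_0+T\tr A=s_1+\Delta$, so $g\equiv\Delta_+$ is feasible. Any feasible $g$ satisfies $\int_0^pe^{s_1}(e^{\Delta-g}-1)\le0$ for all $p$. The bounded nonincreasing function $e^{-s_1}1_{(0,p)}$ is a positive mixture of indicators $1_{(0,p')}$. Hence
\[
\int_0^p(\Delta-g)\le\int_0^p(e^{\Delta-g}-1)\le0 .
\]
Letting $p\to1$ gives $\|g\|_2\ge\Delta_+$.
\end{proof}

\begin{remark}[Linear laws]\label{rem:lin}
Let $U=K_tx+k_t$ have attention $J$. The closed-loop transition matrix over an interval of length $t$ has smallest singular value at least $\exp(-\|A\|t-\|G\|\sqrt{tJ})$. The noise received during the last $T/(1+J)$ units of time therefore forces $\tr\mathrm{Cov}(X_T)\ge c/(1+J)$, with $c>0$ if $B\ne0$. So linear laws need attention at least of order $\varepsilon^{-2}$ to reach $\mathcal N(0,\varepsilon^2I)$. Under \eqref{eq:N}, the infimum from a fixed Gaussian is asymptotic to $n^2\log^2(1/\varepsilon)/(\kappa T)$.
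\end{remark}

\subsection{Necessity of the range condition}

Define
\[
\mathcal I(\rho):=\sup_{|\theta|=1}\ \sup_{\varphi\in C_c^\infty}\frac{(\int\rho\,\partial_\theta\varphi)^2}{\int\rho\,\varphi^2},
\]
with $0/0:=0$. This is the largest directional Fisher information of $\rho$. For a Gaussian it equals $1/\lambda_{\min}(\Sigma)$.

\begin{thm}\label{thm:conv}
If $\ran G\subset\ran B$, there is $c=c(A,G,B,T)>0$ such that
\[
J^\star\ge c\,\mathcal I(\rho_1)-1
\]
for all endpoints. In particular, \eqref{eq:value} fails for $\rho_0=\rho_1=\mathcal N(0,\varepsilon^2I)$ when $\varepsilon$ is small.
\end{thm}

\begin{proof}
Write $G=BH$. For a unit vector $\theta$, choose a deterministic solution of $\dot\eta=A\eta+Gk$ with $\eta_0=0$ and $\eta_T=\theta$, with $k$ and $\eta$ bounded uniformly in $\theta$. Let $J(U)<\infty$ and put
\[
N:=\int_0^T H\big(k_t-\nabla U(t,X_t)\eta_t\big)\cdot\mathrm dW_t .
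\]
Then $\E N^2\le(1+J(U))/c$. We claim that
\begin{equation}\label{eq:ibp}
\E\,\partial_\theta\varphi(X_T)=\E[\varphi(X_T)N].
\end{equation}

Suppose first that $U$ is regular. The process $X+\delta\eta$ solves \eqref{eq:sys} with $W$ replaced by $W+\int h^\delta\dd t$, where
\[
h_t^\delta=H\big(\delta k_t+U(t,X_t)-U(t,X_t+\delta\eta_t)\big)
\]
is bounded by a constant times $\delta$. By Girsanov's theorem,
\begin{equation}\label{eq:gir}
\E[\Theta(X+\delta\eta)\mathcal E_\delta]=\E\,\Theta(X)
\end{equation}
for bounded path functionals $\Theta$, where $\mathcal E_\delta$ is the stochastic exponential of $-\int h^\delta\cdot\mathrm dW$. Since $(1-\mathcal E_\delta)/\delta\to N$ in $L^2$, the choice $\Theta=\varphi(X_T)$ gives \eqref{eq:ibp}.

For admissible $U$, take a regular feedback that agrees with $U$ on $\{|x|\le3R\}$. Apply \eqref{eq:gir} to it with $\Theta=\varphi(X_T)\chi(\sup_t|X_t|/R)$, where $\chi$ is Lipschitz, equals one on $[0,1]$, and vanishes beyond $2$. Where the factor $\chi$ is nonzero, the two processes and their integrals $N$ agree. Letting $\delta\to0$ gives \eqref{eq:ibp} with this factor inserted on both sides and an error $O(1/R)$. Now let $R\to\infty$.

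By Cauchy--Schwarz,
\[
c\,\big(\E\,\partial_\theta\varphi(X_T)\big)^2\le(1+J(U))\,\E\,\varphi(X_T)^2 .
\]
This passes to limits of terminal laws and proves the bound. For the last assertion, $\Phi\le(T\tr A)^2$ while $\mathcal I(\rho_1)=\varepsilon^{-2}$.
\end{proof}

\section{The lower bound}\label{sec:low}

\begin{prop}\label{prop:low}
For any $B$, if $U_k$ are admissible and their terminal laws converge weakly to $\rho_1$, then $\liminf_kJ(U_k)\ge\Phi/(\kappa T)$.
\end{prop}

\begin{proof}
We may assume that $J(U_k)$ has a finite limit. Put
\[
\Gamma_k:=-\int_0^T\tr\big(G\nabla U_k(t,X^k_t)\big)\dd t .
\]
By Cauchy--Schwarz, $\E\Gamma_k^2\le\kappa TJ(U_k)$.

For a fixed noise path, $X^k-BW$ solves an ordinary differential equation. On the open set of initial states that do not explode, $X_0\mapsto X_T^k$ is therefore an injective $C^1$ map. By Liouville's formula its Jacobian is $e^{T\tr A-\Gamma_k}$. Changing variables and averaging over the noise gives
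\begin{equation}\label{eq:vol}
\E\Big[\frac{e^{T\tr A-\Gamma_k}}{\rho_0(X_0)}\,1_E(X_T^k)\Big]\le|E|
\end{equation}
for every Borel set $E$.

Write the quantile function of $-\log\rho_0(X_0)-\Gamma_k$ as $s_0-g_k$. Then $\|g_k\|_2^2\le\E\Gamma_k^2$. Pass to a subsequence with $g_k\rightharpoonup g$ in $L^2$.

Given $p<1$ and $\delta>0$, choose an open set $E$ with $\int_E\rho_1>p$ and $|E|\le v_1(p)+\delta$. For large $k$ we have $\PP(X_T^k\in E)\ge p$. The integral of a positive random variable over such an event is at least the integral of its quantile function over $(0,p)$. Thus \eqref{eq:vol} yields
\[
\int_0^pe^{s_0+T\tr A-g_k}\le v_1(p)+\delta .
\]
By weak lower semicontinuity, $g$ satisfies \eqref{eq:con}, and $\Phi\le\|g\|_2^2\le\kappa T\lim_kJ(U_k)$.
\end{proof}

\begin{remark}[Zero-noise limit]
If $B=0$ and $X_T\sim\rho_1$, the same change of variables gives $\rho_1(X_T)=\rho_0(X_0)e^{\Gamma-T\tr A}$. Between Gaussians, $\E\Gamma=\Delta$, so $J\ge\Delta^2/(\kappa T)$ for either sign of $\Delta$. When $\Delta<0$, any nonzero noise satisfying \eqref{eq:N} lowers the infimum to zero. The cost of exact steering is thus discontinuous at $B=0$.
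\end{remark}

\section{Maps that require no attention}\label{sec:free}

From now on $B\ne0$ and \eqref{eq:N} holds. In particular $n\ge2$.

\subsection{Free maps and schemes}

By a \emph{datum} we mean a random state in $L^4$ that has a density and is independent of the subsequent noise. Let $\Psi$ be a volume-preserving Borel bijection of $\R^n$ with at most linear growth. We call $\Psi$ \emph{free} if, for every datum $X$ and every $\varepsilon>0$, some regular feedback of duration and attention less than $\varepsilon$ takes $X$ to within $\varepsilon$ of $\Psi(X)$ in $L^4$. Translations are free, by controllability, because open-loop inputs have zero attention.

A \emph{scheme} is a finite sequence of steps. Each step is either a run of \eqref{eq:sys} under a regular feedback, or an instantaneous application of a free map. Only the runs count towards its duration and attention. Different steps use independent Wiener processes.

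\begin{lemma}\label{lem:scheme}
For a given datum, the duration, attention and output (in $L^4$) of a scheme can be approximated arbitrarily well by those of a single regular feedback.
\end{lemma}

\begin{proof}
Under a fixed regular feedback and a fixed noise path, the terminal state is a bi-Lipschitz function of the initial state, with deterministic constants. The attention is the expectation of a bounded continuous function of the initial state. So output and attention depend continuously on the initial state in $L^4$, and every intermediate state of a scheme is a datum.

Now replace the free maps by feedback laws, beginning with the last. At each replacement all later steps form a fixed regular feedback. By continuity, a sufficiently accurate replacement changes the result as little as we wish.
\end{proof}

Compositions of free maps are therefore free. Also, $\Psi$ is free whenever, for each datum $X$, there are schemes whose durations and attentions tend to zero and whose outputs tend to $\Psi(X)$ in $L^4$. This covers the case where $\Psi$ is an almost everywhere limit of free maps with a common linear growth bound.

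By \eqref{eq:N} there are vectors $\xi,e$ with $\xi^\top B=0$ and $\xi^\top Ge=1$. Choose linear coordinates $(y,z)\in\R^{n-1}\times\R$, of unit determinant, such that $z=\xi^\top x$ and $Ge=(0,1)$. Apply Lemma \ref{lem:hey} with $b=Ge$, and then cancel the drift of $z$ by a further linear feedback through $e$. This gives $K_0$ such that, with $U=K_0x+eu$ and $u$ scalar,
\begin{equation}\label{eq:nf}
\mathrm dy=(A_1y+fz)\dd t+B_1\dd W,\qquad \dot z=u,
\end{equation}
where $(A_1,f)$ is controllable. Over a duration $\tau$, the attention of $U$ is at most $C\tau+C\int_0^\tau\E|\nabla u|^2\dd t$. In this section it therefore suffices to estimate the attention of $u$.

\subsection{Monotone shears}

\begin{lemma}\label{lem:cut}
If $\beta:\R\to\R$ is Lipschitz and nondecreasing, then $(y,z)\mapsto(y+\beta(z)f,z)$ is free.
\end{lemma}

\begin{proof}
Using translations, compositions and limits, it suffices to treat the step $\beta=a1_{\{z>c\}}$ with $a>0$. Fix a datum $(y_0,z_0)$. For almost every $c$,
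\begin{equation}\label{eq:leb}
\PP(|z_0-c|\le w)=O(w)\quad\text{as }w\to0 .
\end{equation}
Since $z_0$ has no atoms, a further limit lets us assume \eqref{eq:leb}.

We open a gap at $z=c$ and close it again. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. On $[0,\tau]$ set
\[
\gamma(t)=\frac{2a}{\tau}\sin^2\frac{\pi t}{\tau},\qquad
\phi_t(z)=z+\gamma(t)\chi\Big(\frac{z-c}{w}\Big).
\]
The feedback $u=(\partial_t\phi_t)\circ\phi_t^{-1}$ is regular and gives $z_t=\phi_t(z_0)$. In particular $z_\tau=z_0$. As $\int_0^\tau\gamma=a$, variation of constants in \eqref{eq:nf} gives
\[
\Big\|y_\tau-y_0-a\chi\Big(\frac{z_0-c}{w}\Big)f\Big\|_4=O(\sqrt\tau),
\]
uniformly in $w$.

Along a trajectory, $\partial_zu=\partial_t\log\phi_t'(z_0)$. This vanishes unless $c<z_0<c+w$, and
\[
|\partial_zu|=\frac{|\dot\gamma|\chi'}{w+\gamma\chi'}\le\frac{2|\dot\gamma|}{w+2\gamma}.
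\]
By \eqref{eq:leb} and $\dot\gamma^2\le C_\tau\gamma$, the attention of $u$ is at most
\[
C_\tau'\int_0^\tau\frac{w}{w+\gamma(t)}\dd t ,
\]
which tends to zero with $w$. Let $w\to0$ and then $\tau\to0$.
\end{proof}

\subsection{Linear maps}

The gap above could be made thin because $z$ carries no noise. The next lemma removes this restriction to one coordinate.

\begin{lemma}\label{lem:SL}
Every linear map of determinant one is free.
\end{lemma}

\begin{proof}
For a vector $a$ and a linear functional $\ell$, let
\[
H_a(y,z)=(y+az,z),\qquad V_\ell(y,z)=(y,z+\ell(y)).
\]
These maps generate $SL(n,\R)$. By Lemma \ref{lem:cut}, $H_{rf}$ is free for $r>0$.

\emph{Step 1: $V_{-\ell}$ is free if $\ell(f)>0$.}
Put $f'=f/\ell(f)$ and write $y=qf'+y'$ with $\ell(y')=0$. The maps $H_{rf'}$ and $V_{r\ell}$ fix $y'$ and act on $(q,z)$ by
\[
\mathsf h(r)=\begin{bmatrix}1&r\\0&1\end{bmatrix},\qquad
\mathsf v(r)=\begin{bmatrix}1&0\\r&1\end{bmatrix}.
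\]
For large $M$, direct multiplication gives
\begin{align}
\mathsf e&:=\mathsf h(M)\mathsf v(-1/M)\mathsf h(M)=\begin{bmatrix}0&M\\-1/M&0\end{bmatrix},\nonumber\\
\mathsf v(-1)&=\mathsf e^3\,\mathsf h(M^2)\,\mathsf e .\label{eq:word}
\end{align}
We turn \eqref{eq:word} into a scheme. The factors $\mathsf h$ are free. Each of the four factors $\mathsf v(-1/M)$ is replaced by a run with
\[
u=-\frac{\ell(y)}{M\tau},\qquad\text{of duration }\tau=M^{-3/2}.
\]
The attention of such a run is $O(M^{-1/2})$.

To estimate the errors, put $|(y,z)|_M=|y|+M|z|$. Every partial product $P$ of \eqref{eq:word}, read from the right, has first row $O(M)$ and second row $O(1)$. Indeed, this property is preserved under left multiplication by $\mathsf h(M)$ and $\mathsf v(-1/M)$, and it holds for $\mathsf h(M^2)\mathsf e$. Since $\det P=1$, the corresponding map of $\R^n$ satisfies
\begin{equation}\label{eq:P}
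|Px|_M\le CM|x|,\qquad|P^{-1}x|\le C|x|_M .
\end{equation}

Suppose a run starts from $(y_0,z_0)$ with $|(y_0,z_0)|_M=O(M)$ in $L^4$. In the variables $(y,Mz)$ the closed-loop matrix is $O(1/\tau)$, so this bound persists during the run by Gr\"onwall's inequality. By \eqref{eq:nf},
\[
\sup_{t\le\tau}\|y_t-y_0\|_4=O(M\tau+\sqrt\tau)=O(M^{-1/2}).
\]
Moreover,
\[
M(z_\tau-z_0)+\ell(y_0)=-\frac1\tau\int_0^\tau\ell(y_t-y_0)\dd t .
\]
So the run realizes $V_{-\ell/M}$ with an error whose norm $|\cdot|_M$ is $O(M^{-1/2})$ in $L^4$. By \eqref{eq:P} and induction, the state after each step is $P(X+Z)$, where $X$ is the datum, $P$ is the current partial product, and $\|Z\|_4=O(M^{-1/2})$. The last partial product is $V_{-\ell}$. Let $M\to\infty$.

\emph{Step 2: Inverses.}
The matrix $\mathsf h(1)\mathsf v(-1)$ has order six. Hence the inverses of $H_{f'}$ and $V_{-\ell}$ are products of these two maps, and are free. Varying $\ell$ shows that $H_{rf}$ is free for every real $r$. Every functional is a difference of two that are positive on $f$, so every $V_\ell$ is free.

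\emph{Step 3: The remaining directions.}
The set $\mathcal S$ of vectors $a$ such that $H_{ra}$ is free for all real $r$ is a subspace containing $f$. For $a\in\mathcal S$, apply $H_{ra/\tau}$, run \eqref{eq:nf} with $u=0$ for time $\tau$, and apply $H_{-ra/\tau}$. The coordinate $z$ is unchanged, and $y$ becomes
\[
y+rz\,\tau^{-1}(e^{\tau A_1}-I)a+O(\sqrt\tau)\quad\text{in }L^4 .
\]
Letting $\tau\to0$ shows that $A_1a\in\mathcal S$. Since $(A_1,f)$ is controllable, $\mathcal S=\R^{n-1}$.
\end{proof}

\subsection{Rearrangements}

A \emph{cube permutation} permutes finitely many cells of a cubic grid by translations, and fixes all other points.

\begin{lemma}\label{lem:perm}
Every cube permutation is free.
\end{lemma}

\begin{proof}
A Lipschitz function on $\R$ is a nondecreasing one minus a linear one. Thus Lemma \ref{lem:cut} holds without monotonicity. Conjugating by Lemma \ref{lem:SL}, we find that $x\mapsto x+\beta(\ell(x))a$ is free whenever $\beta$ is Lipschitz, $\ell$ is linear and $\ell(a)=0$. By composition, $(y,z)\mapsto(y,z+\beta(y))$ is free for every trigonometric polynomial $\beta$.

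Index the cells of a grid by $\mathbb Z^n$, with unit vectors $\mathbf e_i$. By bounded almost everywhere limits of the shears above, the following are free: the shift of one horizontal layer of cells by $\pm\mathbf e_i$, $i<n$, and the shift of one vertical column by $\pm\mathbf e_n$. A layer and a column share exactly one cell $j$. The commutator of the two shifts is therefore a 3-cycle on $\{j,j+\mathbf e_i,j+\mathbf e_n\}$.

These triples connect $\mathbb Z^n$, and 3-cycles with connected supports generate all even permutations of finite support. Finally, every cube permutation is even on the grid of half the mesh.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Let $X,X'\in L^4$, let $X$ have density $\rho$, and suppose that
\begin{equation}\label{eq:pack}
\E\big[1_E(X')/\rho(X)\big]\le|E|\quad\text{for all Borel }E .
\end{equation}
Then there are cube permutations $\Pi_k$ such that the law of $(X,\Pi_kX)$ tends to that of $(X,X')$ in $\mathcal W_4$. In particular, every volume-preserving Lipschitz bijection is free.
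\end{lemma}

\begin{proof}
Let $\Lambda=[-L,L)^n$ and $\delta=L^{-5}$, with $L$ large. Divide $\Lambda$ into congruent cubes $Q_i$ of side at most $1/L$. Let $\bar\rho$ equal, on each $Q_i$, the average of $\rho$ over $Q_i$. By Lebesgue's differentiation theorem, the mesh can be taken so fine that the event
\[
\mathcal G=\{X,X'\in\Lambda,\ \bar\rho(X)\ge(1-\delta)\rho(X)\}
\]
satisfies
\[
\PP(\mathcal G^c)\le\PP(X\notin\Lambda)+\PP(X'\notin\Lambda)+\delta=o(L^{-4}).
\]
Put $\theta_{ij}=(1-\delta)^2\,\PP(\mathcal G,X'\in Q_j\mid X\in Q_i)$, with $\theta_{ij}=0$ if $Q_i$ has no mass. Then $\sum_j\theta_{ij}\le1$, and by \eqref{eq:pack},
\begin{align*}
\sum_i\theta_{ij}|Q_i|&=(1-\delta)^2\,\E\big[1_{\mathcal G}1_{Q_j}(X')/\bar\rho(X)\big]\\
&\le(1-\delta)|Q_j| .
\end{align*}

Subdivide all cubes into much smaller congruent cells. Independently give each cell of $Q_i$ the label $j$ with probability $\theta_{ij}$, and otherwise no label. As the cells shrink, their largest volume and largest mass tend to zero. By Chebyshev's inequality, some labeling then has two properties:
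\begin{itemize}
\item[-] the cells labeled $j$ have total volume at most $|Q_j|$;
\item[-] the masses of the cells of $Q_i$ labeled $j$ differ from $\theta_{ij}\PP(X\in Q_i)$ by at most $\delta$, in sum over $i,j$.
\end{itemize}
Send the cells labeled $j$ to distinct cells of $Q_j$, and extend this to a permutation $\Pi$ of the cells of $\Lambda$.

The pairs $(X,\Pi X)$ and $(X,X')$ can now be coupled to lie in the same set $Q_i\times Q_j$, except on an event of probability $o(L^{-4})$. Since $|\Pi x|\le|x|+CL$ and $X,X'\in L^4$, that event contributes $o(1)$ to the fourth moment of their distance. Let $L\to\infty$.

For a volume-preserving Lipschitz bijection $\Psi$, take $X'=\Psi(X)$. Then \eqref{eq:pack} holds, and convergence of the pairs gives $\|\Pi_kX-\Psi(X)\|_4\to0$. Apply Lemma \ref{lem:perm}.
\end{proof}

\section{Approaching the bound}\label{sec:up}

Write $\mu\xrightarrow{t,c}\nu$ if, for every $\varepsilon>0$, some regular feedback with duration in $[t,t+\varepsilon]$ and attention at most $c+\varepsilon$ takes $\mu$ to within $\varepsilon$ of $\nu$ in $\mathcal W_4$. By the continuity used in Lemma \ref{lem:scheme}, these relations compose, with times and costs adding. Under \eqref{eq:pack} we have $\mathrm{Law}(X)\xrightarrow{0,0}\mathrm{Law}(X')$.

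\subsection{Compression without loss to noise}

Compression is cheapest when spread over the whole horizon, which gives the noise time to act. We protect the state by first stretching it in the noisy directions.

\begin{lemma}\label{lem:slow}
Let $U_*(x)$ be smooth with compact support, and put $d=\tr(A+G\nabla U_*)$. For every datum $(y_0,z_0)$ and $t>0$,
\[
\mathrm{Law}(y_0,z_0)\xrightarrow{t,c}\mathrm{Law}\big(y_0,e^{t\,d(y_0,0)}z_0\big),
\]
where $c=t\,\E\|\nabla U_*(y_0,0)\|_F^2$.
\end{lemma}

\begin{proof}
Define
\[
b(y,z)=\Big(0,\int_0^zd(y,\zeta)\dd\zeta\Big).
\]
This field has divergence $d$. It is Lipschitz because $d-\tr A$ has compact support. Let $U_M(x)=MU_*(x/M)$ and $b_M(x)=Mb(x/M)$. The field
\[
\Xi_M(x)=b_M(x)-Ax-GU_M(x)
\]
is Lipschitz and divergence free, so its flow maps are free by Lemma \ref{lem:pack}. The map $D_M(y,z)=(My,M^{1-n}z)$ and its inverse are also free.

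Consider the following scheme. Apply $D_M$. Then, $N$ times, run \eqref{eq:sys} with $U_M$ for time $t/N$ and apply the time-$t/N$ flow of $\Xi_M$. Finally apply $D_M^{-1}$.

The middle part is the Lie--Trotter splitting of
\[
\mathrm dX=b_M(X)\dd t+B\dd W .
\]
The fields are Lipschitz and the noise is additive. By Gr\"onwall's inequality, the splitting therefore converges to this process in $L^4$, uniformly in time, as $N\to\infty$. Since $\nabla U_M$ is bounded and continuous, the attention converges as well.

Write the limit process as $D_M(\tilde y,\tilde z)$. It starts from $(\tilde y,\tilde z)=(y_0,z_0)$ and satisfies
\[
\mathrm d\tilde y=M^{-1}B_1\dd W,\qquad
\dot{\tilde z}=\int_0^{\tilde z}d(\tilde y,M^{-n}\zeta)\dd\zeta .
\]
The limiting attention is the time integral of $\E\|\nabla U_*(\tilde y,M^{-n}\tilde z)\|_F^2$. As $|\tilde z|\le e^{t\|d\|_\infty}|z_0|$, dominated convergence as $M\to\infty$ gives the stated output and cost. Lemma \ref{lem:scheme} completes the proof.
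\end{proof}

\subsection{Steering in the Wasserstein distance}

\begin{prop}\label{prop:up}
If $\Phi<\infty$, there are regular laws $U_k$ on $[0,T]$ whose terminal laws tend to $\rho_1$ in $\mathcal W_4$, with $\limsup_kJ(U_k)\le\Phi/(\kappa T)$.
\end{prop}

\begin{proof}
Let $g$ solve \eqref{eq:Phi} and put $\Gamma=g\circ r_0$, so that $\E\Gamma(X_0)^2=\Phi$. Fix $\eta>0$. Choose $T'\in(0,T)$ and $R>0$ with
\[
(T-T')(1+|\tr A|)\le\eta,\qquad R^{-n}e^{T|\tr A|}\le1-e^{-\eta}.
\]

\emph{Step 1: A coupling.}
Let $\delta>0$, and condition each $X_i\sim\rho_i$ on $r_i(X_i)<1-\delta$. By \eqref{eq:con}, the variables
\[
\alpha=\frac{e^{T\tr A-\Gamma(X_0)}}{\rho_0(X_0)},\qquad\beta=\frac1{\rho_1(X_1)}
\]
are then integrable and satisfy the hypothesis of Strassen's theorem. Here we use that increasing rearrangement can only lower the integrals on the left of \eqref{eq:con}. Couple $\alpha$ and $\beta$ accordingly. Draw $X_0$ given $\alpha$ and $X_1$ given $\beta$, conditionally independently. Couple the remaining masses $\delta$ in any way. We obtain $X_0\sim\rho_0$ and $X_1\sim\rho_1$ with
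\begin{equation}\label{eq:cpl}
\E\big[\alpha\,1_E(X_1);\ r_0(X_0)<1-\delta\big]\le|E| .
\end{equation}

Choose a bounded Borel set $S\subset\{r_0<1-\delta\}$ on which $\Gamma$ is bounded, with $\PP(X_0\notin S)\le2\delta$. Let $X'=X_1$ if $X_0\in S$, and $X'=RX_0$ otherwise. By the moment assumption we can fix $\delta$ so small that $\|X'-X_1\|_4\le\eta$, whatever the coupling.

Let $\Gamma'$ be a function with finitely many values, zero off $S$, with $\Gamma+2\eta\le\Gamma'\le\Gamma+3\eta$ on $S$. By \eqref{eq:cpl},
\begin{align}
\E\Big[\frac{e^{T'\tr A-\Gamma'(X_0)}}{\rho_0(X_0)}1_E(X')\Big]
&\le\big(e^{-\eta}+R^{-n}e^{T'\tr A}\big)|E|\nonumber\\
&\le|E| .\label{eq:fit}
\end{align}

\emph{Step 2: Separation.}
Partition $S$ into the sets $S_j$ on which $\Gamma'$ takes the value $\gamma_j$. Translate them along the first coordinate $y_1$ so that their $y$-projections lie in disjoint compact sets $C_j$. Choose $U_*\in C_c^\infty$ with
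\[
U_*(x)=-\frac{\gamma_j}{\kappa T'}\,G^\top x\quad\text{near }C_j\times\{0\}.
\]
Split the complement of $S$ by the sign of $y_1$. Translate the two parts away from each other until they avoid a slab $\{|y_1|\le L\}$ containing the translated $S_j$ and the support of $U_*$.

Let $X_a$ be the image of $X_0$ under this injective piecewise translation. The pair $(X_0,X_a)$ satisfies \eqref{eq:pack}, so $\rho_0\xrightarrow{0,0}\mathrm{Law}(X_a)$.

\emph{Step 3: Compression.}
Lemma \ref{lem:slow} takes $X_a$, in time $T'$, to a state $X_b$, at cost
\[
\frac{\E\,\Gamma'(X_0)^2}{\kappa T'}\le\frac{(\sqrt\Phi+3\eta)^2}{\kappa T'} .
\]
The map in that lemma is a diffeomorphism whose Jacobian at $X_a$ is $e^{T'\tr A-\Gamma'(X_0)}$. Hence the density of $X_b$ satisfies
\[
\rho_b(X_b)=\rho_0(X_0)\,e^{\Gamma'(X_0)-T'\tr A}.
\]

\emph{Step 4: Packing.}
Inequality \eqref{eq:fit} is now exactly \eqref{eq:pack} for $(X_b,X')$. So $\mathrm{Law}(X_b)\xrightarrow{0,0}\mathrm{Law}(X')$.

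Composing the three relations gives a regular feedback with duration in $[T',T]$. Its attention exceeds the bound of Step 3 by at most $\eta$, and its terminal law is within $2\eta$ of $\rho_1$. Extend it by $U=0$ up to time $T$. This moves the state by $O(\sqrt\eta)$ in $L^4$. Let $\eta\to0$.
\end{proof}

\subsection{The terminal condition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:low} gives the lower bound, so assume $\Phi<\infty$. Apply Lemma \ref{lem:hey} to a nonzero column of $B$. This gives $K$ such that $(A_K,B)$ is controllable, where $A_K=A+GK$. The Gaussian vector
\[
Z_t=\int_0^te^{(t-t')A_K}B\dd W_{t'}
\]
then has a nonsingular covariance $Q_t$ for every $t>0$.

\emph{Step 1: Total variation.}
Use Proposition \ref{prop:up} on $[0,T-\tau]$, and then $U=Kx$ for time $\tau$, at the extra cost $\tau\|K\|_F^2$. Convolution with a nondegenerate Gaussian turns weak convergence into convergence in total variation. So the terminal laws converge in total variation to the law of $e^{\tau A_K}X_1+Z_\tau$, with $X_1\sim\rho_1$ independent of $Z_\tau$. As $\tau\to0$, that law tends to $\rho_1$ in total variation. Since $\Phi$ is continuous in the horizon, \eqref{eq:value} follows.

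\emph{Step 2: Exact Gaussian targets.}
For small $\tau$ there is a nondegenerate Gaussian $\rho'$ that $U=Kx$ takes exactly to $\rho_1$ in time $2\tau$. The difference $s_{\rho'}-s_1$ is a constant that tends to zero with $\tau$. By Proposition \ref{prop:up}, at time $T-2\tau$ we can reach a law $\mu$ arbitrarily close to $\rho'$ in $\mathcal W_4$, with attention at most $\Phi/(\kappa T)+o(1)$ as $\tau\to0$.

Restart the clock, and let $Y\sim\mu$, $Y'\sim\rho'$ be optimally coupled. By controllability there is a continuous matrix function $L_t$, zero on $[0,\tau]$, with
\[
\int_0^{2\tau}e^{-tA_K}GL_t\dd t=I .
\]
Put $\omega_t=L_t(Y'-Y)$, and consider the auxiliary process
\[
\mathrm d\tilde X_t=(A_K\tilde X_t+G\omega_t)\dd t+B\dd W_t,\qquad\tilde X_0=Y,
\]
with $W$ independent of $(Y,Y')$. Then $\tilde X_{2\tau}=e^{2\tau A_K}Y'+Z_{2\tau}$ has law $\rho_1$. As in \cite{Gy}, define
\[
U(t,x)=Kx+\E[\omega_t\mid\tilde X_t=x].
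\]

The state $\tilde X_t$ is the sum of $Z_t$ and a function of $(Y,Y')$. By Bayes' formula, $U$ and $\nabla U$ are continuous, and for $t\ge\tau$,
\[
\nabla U(t,x)-K=-\mathrm{Cov}\big(\omega_t,Q_t^{-1}Z_t\mid\tilde X_t=x\big).
\]
Consequently,
\[
\|\nabla U(t,\tilde X_t)-K\|_2\le2\|\omega_t\|_4\|Q_t^{-1}Z_t\|_4\le C_\tau\mathcal W_4(\mu,\rho').
\]

By It\^o's formula, the laws of $\tilde X_t$ solve the Fokker--Planck equation of \eqref{eq:sys} with this $U$. The superposition principle \cite[Thm.~2.5]{Tre} states that a weakly continuous probability solution, whose coefficients are integrable against it over space and time, is the family of marginals of a solution of the martingale problem. It applies here. As $U$ is locally Lipschitz in $x$, that solution has the law of the closed-loop process. So the closed loop does not explode and ends exactly at $\rho_1$.

The attention of this last stage tends to $2\tau\|K\|_F^2$ as $\mu\to\rho'$. Letting $\tau\to0$ completes the proof.
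\end{proof}

\section{Examples}\label{sec:ex}

Take $n=2$, $A=0$, $G=I$, and the covariances used in \cite{SEAG},
\[
\Sigma_0=\begin{bmatrix}4&\sqrt{11}\\\sqrt{11}&3\end{bmatrix},\qquad
\Sigma_1=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.
\]
Replace the isotropic noise of that example by any $B$ of rank one. Both determinants equal one, so the infimum for exact steering is zero by Corollary \ref{cor}, however strong the noise. For linear laws, the singular value bound of Remark \ref{rem:lin} gives $\lambda_{\max}(\Sigma_1)\ge e^{-2\sqrt{TJ}}\lambda_{\max}(\Sigma_0)$. Hence
\[
J\ge\frac1{4T}\log^2\frac{3+\sqrt5}{2}>\frac{0.23}{T}.
\]

Outside the Gaussian family, entropy does not determine the cost. For the same system, let $\rho_0$ be uniform on a unit square. Let $\rho_1$ equal $e^a>1$ on a set of probability $p<1$, and be at most one elsewhere. Then $g=a1_{(0,p)}$ is feasible, and Jensen's inequality applied to \eqref{eq:con} at $p$ shows that it is optimal. Thus $J^\star=pa^2/(2T)$, although the entropy of $\rho_1$ can be arbitrarily large.

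\section{Concluding remarks}\label{sec:end}

For controllable linear systems with nonzero additive noise, spatial attention behaves in one of two ways. If the input reaches a coordinate that the noise does not reach directly, attention pays only for compression of volume, and its infimum is \eqref{eq:value}. Otherwise it must also pay for terminal precision, at least linearly in the Fisher information. In the second case we have proved only lower bounds, and we do not know the value in general.

The results concern the spatial term alone, which is the case $\alpha=1$ of \cite{SEAG}, and we do not claim that the infimum is attained. The near-optimal laws use large inputs, switch rapidly, and have steep gradients where the state is unlikely to be. The functional \eqref{eq:J} charges almost nothing for these features. How much of their advantage survives a fixed penalty on temporal attention remains to be determined.

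\end{document}
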